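# ON NECESSARY AND SUFFICIENT CONDITIONS FOR ASYMPTOTIC NORMALITY OF M-ESTIMATES OF LOCATION WITH CONTINUOUS SCORE, AND ON THEIR ALMOST SURE BEHAVIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The M-estimate of Boos and Serfling (1977) is the smallest root of $\sum\psi(X_i-t)=0$ between two sample quantiles. It is studied here for independent, identically distributed observations. We assume that $\psi$ is continuous with a square integrable envelope, and that the population equation has a unique root in the relevant interval, with nonzero slope and positive score variance.

A necessary and sufficient condition for the usual asymptotic normality is obtained. It is one-sided, and strictly weaker than uniform stochastic equicontinuity. Asymptotic normality is shown to imply the law of the iterated logarithm. If the distribution also has finite Fisher information, the estimate is always asymptotically normal about its own median, and a series test decides whether the law of the iterated logarithm holds.

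The moduli of continuity of $\psi$ which guarantee each of the two limit laws, for all distributions meeting the above assumptions, are determined exactly. The two thresholds differ.

## CONTENTS

1. Introduction
2. Maxima of centered averages
3. A series test
4. The smallest root of the location equation

## 1. Introduction.

Let $X_1,X_2,\dots$ be independent with distribution function $F$, let $\psi$ be continuous, and put
$$\lambda(t)=E\psi(X_1-t),\qquad \lambda_n(t)=\frac1n\sum_{i=1}^n\psi(X_i-t).$$
A zero $\theta$ of $\lambda$ is estimated by a zero of $\lambda_n$, of which there may be many. Boos and Serfling (1977) select the smallest zero $T_n$ lying between two fixed sample quantiles. With
$$\sigma^2=\frac{E\psi^2(X_1-\theta)}{\lambda'(\theta)^2},\qquad a_n=\Big(\frac{2\log\log n}{n}\Big)^{1/2},$$
the statements at issue are *asymptotic normality* and the *law of the iterated logarithm* (LIL):
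$$\sqrt n\,(T_n-\theta)\xrightarrow{d}N(0,\sigma^2);\tag{1.1}$$
$$\limsup_{n\to\infty}\frac{T_n-\theta}{a_n}=\sigma,\qquad \liminf_{n\to\infty}\frac{T_n-\theta}{a_n}=-\sigma\qquad\text{w.p.1}.\tag{1.2}$$

Theorem 4.5 of Boos and Serfling gives (1.1) and the first half of (1.2), and their argument gives the second half too. Its principal hypothesis is continuity of translation in the total variation norm,
$$\|\psi(\cdot-b)-\psi\|_V\to0,\qquad b\to0.\tag{1.3}$$
The more general theory of Huber (1967) and Pakes and Pollard (1989) rests on stochastic equicontinuity of $\lambda_n-\lambda$. Almost sure results under conditions of this type are due to Arcones (1994), He and Wang (1995) and He and Shao (1996). These authors give sufficient conditions. Our purpose is to find conditions which are also necessary.

All results below assume Condition R of subsection 4.0. It asks for continuity of $\psi$, a square integrable envelope, identifiability of $\theta$, $\lambda'(\theta)\neq0$ and $\sigma>0$. The sign of $\psi$ is chosen so that $\lambda'(\theta)<0$.

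The first result puts no further restriction on $F$. Define
$$d_n(\delta)=E\max_{|t-\theta|\le\delta}\,[\lambda(t)-\lambda_n(t)].$$
Theorem 4.1 states that (1.1) holds *if and only if*
$$\sqrt n\,d_n(n^{-1/2})\to0,\tag{1.4}$$
and that (1.1) implies (1.2). Condition (1.4) involves one radius and one sign. It can hold when the largest root fails to satisfy (1.1), and in that case no theorem covering all consistent roots is applicable.

The second result assumes that $F$ has finite Fisher information. If $\mu_n$ is a median of $T_n-\theta$, Theorem 4.2 gives
$$\sqrt n\,(T_n-\theta-\mu_n)\xrightarrow{d}N(0,\sigma^2)\tag{1.5}$$
with no regularity of $\psi$ beyond continuity. The same theorem computes the lower limit in (1.2) from $\{\mu_n\}$, and gives a necessary and sufficient condition for (1.2). For an individual $F$ without finite information, we obtain only a sufficient condition for (1.2).

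The third result measures how much more than continuity is needed. For a modulus of continuity $\omega$, put
$$J(x)=\int_{\log x}^{x}\omega(e^{-u})\,\frac{du}{\sqrt u}.\tag{1.6}$$
Consider all pairs $(\psi,F)$ satisfying Condition R in which $\psi$ has modulus $O(\omega)$. By Theorem 4.3, (1.1) holds for all of them if and only if $J(x)\to0$, and (1.2) holds for all of them if and only if $J(x)=o(\sqrt{\log\log x})$. The counterexamples use normal data and small perturbations of Huber's score.

Sections 2 and 3 supply the probabilistic tools. Section 4 proves the three theorems and closes with examples and a comparison with earlier work.

## 2. Maxima of centered averages.

**2.0.** *Preliminary remarks.* Write $P$ for the law of $X_1$ and $P_n$ for the empirical measure. The letters $C,c$ denote positive constants which may change from line to line.

Let $\mathcal H$ be a countable family of measurable functions with $|h|\le G$ and $PG^2=\rho^2<\infty$. Let $\zeta$ be a bounded real function on $\mathcal H$. We consider
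$$Y_n=\sup_{h\in\mathcal H}\{(P-P_n)h-\zeta(h)\}.\tag{2.1}$$
Families depending continuously on a real parameter are included, by passing to a dense set of parameters.

The methods of this section are standard. In Lemma 2.2 the martingale is that of Yurinskii (1974), and the truncation is as in de Acosta (1983).

**2.1.** *Mean and variance.*

LEMMA 2.1. *The sequence $\{Y_n\}$ is a reverse submartingale, so that $EY_n$ is nonincreasing. Also, $\operatorname{Var}Y_n\le2\rho^2/n$.*

PROOF. The sequences $(P-P_n)h$ are reverse martingales for the symmetric $\sigma$-fields, which gives the first statement. Replacing $X_i$ by an independent copy $X_i'$ changes $Y_n$ by at most $[G(X_i)+G(X_i')]/n$. By the inequality of Efron and Stein (1981), the variance is at most half the sum of the mean squares of these changes. □

**2.2.** *Almost sure bounds.* For $q>1$, a *$q$-sequence* is a sequence of integers $N_k$, defined for large $k$, with $q^k\le N_k<q^{k+1}$. We abbreviate $N_k$ to $N$.

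LEMMA 2.2. *Let $\{N_k\}$ be a $q$-sequence. Let $Y_{n,k}$ be given by (2.1), where $\mathcal H$ and $\zeta$ may depend on $k$ but $G$ does not, and $\rho>0$. Then w.p.1, for all large $k$,*
$$\max_{N\le n\le q^2N}Y_{n,k}\le EY_{N,k}+5\rho a_N,\qquad Y_{N,k}\ge EY_{N,k}-5\rho a_N .$$

PROOF. Put $z_k=\frac12\rho(N/\log k)^{1/2}$. Define $Y'_{n,k}$ by replacing each $h$ with $h1\{G\le z_k\}$, keeping the offset $\zeta(h)$. With $G_k=G1\{G>z_k\}$, we have for $N\le n\le q^2N$
$$|Y_{n,k}-Y'_{n,k}|\le R_k=N^{-1}\sum_{i\le q^2N}G_k(X_i)+PG_k .$$
Now $1/a_N\le Cz_k$, and $\sum_{k:z_k<x}z_k\le Cx$ by geometric growth. Hence $\sum_k ER_k/a_N\le C\,PG^2<\infty$. Thus $ER_k=o(a_N)$, and $R_k=o(a_N)$ w.p.1.

Write $N(Y'_{N,k}-EY'_{N,k})$ as the sum of its martingale differences $D_i$ with respect to $X_1,\dots,X_N$. The replacement bound in Lemma 2.1 gives $|D_i|\le2z_k$ and $E(D_i^2\mid X_1,\dots,X_{i-1})\le4\rho^2$. Take $\gamma=1/(2z_k)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
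$$E\exp\{\pm\gamma N(Y'_{N,k}-EY'_{N,k})\}\le\exp(4N\gamma^2\rho^2)=k^4 .$$

Put $x_k=6\rho(\log k/N)^{1/2}$, so that $\gamma Nx_k=6\log k$. Doob's inequality for the reverse submartingale $\exp(\gamma NY'_{n,k})$ yields
$$P\Big\{\max_{N\le n\le q^2N}Y'_{n,k}>EY'_{N,k}+x_k\Big\}\le k^{-2}.$$
Markov's inequality gives the same bound for $P\{Y'_{N,k}<EY'_{N,k}-x_k\}$. As $x_k/a_N\to6\rho/\sqrt2<5\rho$, the Borel–Cantelli lemma completes the proof. □

## 3. A series test.

In this section $L_n$ is the average of $n$ independent, identically distributed variables with mean 0 and variance $\sigma^2\in(0,\infty)$. By Hartman and Wintner (1941), $L_n/a_n$ has upper limit $\sigma$ and lower limit $-\sigma$ w.p.1. We need a version with a moving boundary. The standard normal distribution function is denoted by $\Phi$.

LEMMA 3.1. *Let $\{N_k\}$ be a $q$-sequence, let $\{y_k\}$ be bounded above, and put $e_k=(\log N_k)^{-(y_k^+)^2/\sigma^2}$.*

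(i) *If $\sum e_k<\infty$, then w.p.1*
$$\min_{N\le n\le q^2N}L_n\ge-(y_k+o(1))a_N.$$

(ii) *If $\sum_{k\in K}e_k=\infty$ for a set $K$ of indices, then w.p.1*
$$\liminf_{k\in K}\,(L_N/a_N+y_k)\le0.$$

PROOF. By Strassen (1964), the variables may be realized together with a Brownian motion $W$ so that $L_n-\sigma W(n)/n=o(a_n)$ w.p.1. We may therefore take $L_n=\sigma W(n)/n$.

(i) Here $y_k>0$ for large $k$. Time inversion and the reflection principle give
$$P\Big\{\inf_{n\ge N}L_n<-y_ka_N\Big\}\le\exp\{-Ny_k^2a_N^2/(2\sigma^2)\}=e_k.$$
Apply the Borel–Cantelli lemma.

(ii) Fix $\varepsilon>0$ and a large integer $r$. Restrict $k\in K$ to a residue class modulo $r+1$ on which the series still diverges, and put $N'=N_{k-r-1}\le q^{-r}N$. The events
$$A_k=\{\sigma[W(N)-W(N')]/N\le-(y_k-\varepsilon)a_N\}$$
are independent. If $y_k\le\varepsilon$, then $P(A_k)\ge\frac12$. Otherwise $y_k$ lies in a bounded interval, and for $r$ and $k$ large,
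$$P(A_k)\ge\Phi\big(-(y_k-\tfrac12\varepsilon)\sqrt{2\log\log N}/\sigma\big)\ge e_k .$$
Hence infinitely many $A_k$ occur w.p.1. By the LIL for $W$, eventually $\sigma|W(N')|/N\le2\sigma q^{-r/2}a_N$. Let $r\to\infty$ and then $\varepsilon\to0$. □

## 4. The smallest root of the location equation.

**4.0.** *Preliminary remarks.* Fix $0<p_1<p_2<1$. Let $F_n$ be the sample distribution function, and write $F^{-1}(p)=\inf\{x:F(x)\ge p\}$. The estimate $T_n$ is the smallest zero of $\lambda_n$ in $[F_n^{-1}(p_1),F_n^{-1}(p_2)]$, and $T_n^+$ is the largest. If there is no zero, both are set equal to $F_n^{-1}(\frac12(p_1+p_2))$.

CONDITION R. The function $\psi$ is continuous. For some $\varepsilon_0\in(0,1-p_2)$, with $I=[F^{-1}(p_1)-\varepsilon_0,\ F^{-1}(p_2+\varepsilon_0)+\varepsilon_0]$:

(i) $E\max_{t\in I}\psi^2(X_1-t)<\infty$;

(ii) $\theta$ is the only zero of $\lambda$ in $I$, and $F^{-1}(p_1+\varepsilon_0)<\theta<F^{-1}(p_2)$;

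(iii) $\lambda'(\theta)$ exists and is nonzero, and $\tau^2=E\psi^2(X_1-\theta)>0$. □

Replacing $\psi$ by $-\psi$ if necessary, we have $\lambda'(\theta)=-\beta<0$ and $\sigma=\tau/\beta$. Put $L_n=\lambda_n(\theta)/\beta$, an average of the kind treated in Section 3.

In the proofs we translate so that $\theta=0$, and write
$$g_t(x)=\psi(x-t)-\psi(x),\qquad r_n(t)=(P_n-P)g_t,\qquad \rho^2(\delta)=P\max_{|t|\le\delta}g_t^2 .$$
Then
$$\lambda_n(t)=\lambda(t)+\beta L_n+r_n(t),\qquad d_n(\delta)=E\max_{|t|\le\delta}[-r_n(t)].\tag{4.1}$$
Dominated convergence gives $\rho(\delta)\to0$ as $\delta\to0$, and $\rho(\delta)>0$ because $\beta>0$. In particular, for each fixed $u$,
$$\sqrt n\,\lambda_n(u/\sqrt n)=\beta(\sqrt nL_n-u)+o_p(1).\tag{4.2}$$
Fix $\delta_0>0$ so small that $[-2\delta_0,2\delta_0]\subset(F^{-1}(p_1+\varepsilon_0),F^{-1}(p_2))$ and $\lambda(t)/t\le-\beta/2$ for $0<|t|\le2\delta_0$.

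**4.1.** *Localization and an upper bound.* Condition R is assumed throughout subsections 4.1–4.3.

LEMMA 4.1. *W.p.1, $\max_I|\lambda_n-\lambda|\to0$. For each $\delta\in(0,\delta_0]$, w.p.1 for all large $n$, we have $\lambda_n(-\delta)>0>\lambda_n(\delta)$, and $T_n,T_n^+$ are the extreme zeros of $\lambda_n$ in $[-\delta,\delta]$. For such $n$ and $|s|\le\delta$,*
$$T_n\le s\iff M_n(s)\le0,\qquad\text{where } M_n(s)=\min_{-\delta\le t\le s}\lambda_n(t).\tag{4.3}$$

PROOF. The strong law holds uniformly for a continuous family with compact parameter set and integrable envelope (Jennrich (1969)). This is the first statement.

By the Glivenko–Cantelli theorem, the interval between the two sample quantiles eventually contains $[-\delta,\delta]$ and is contained in $I$. The continuous function $\lambda$ is bounded away from 0 on $I\setminus(-\delta,\delta)$, and $\lambda(-\delta)>0>\lambda(\delta)$. The remaining statements follow from uniform convergence and the intermediate value theorem. □

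Half of the linear approximation needs no further hypothesis.

LEMMA 4.2. *We have $T_n\le L_n+o_p(n^{-1/2})$, and $T_n\le L_n+o(a_n)$ w.p.1.*

PROOF. Fix $\varepsilon>0$ and choose $u\in\varepsilon\mathbb Z$ with $\varepsilon\le u-\sqrt nL_n<2\varepsilon$. Outside an event of arbitrarily small probability, $u$ ranges over a fixed finite set. By (4.2), $\lambda_n(u/\sqrt n)<0$ with probability tending to 1. Then (4.3) gives $\sqrt n(T_n-L_n)<2\varepsilon$.

For the second statement, let $N=2^k$. Apply Lemma 2.2 to the single function $-g_{ua_N}$, with envelope $\max_{|t|\le\delta}|g_t|$ and $\delta$ arbitrarily small. W.p.1, for every $u\in\varepsilon\mathbb Z$,
$$\lambda_n(ua_N)\le\beta(L_n-ua_N)+o(a_N),\qquad N\le n\le2N .$$
Since $L_n=O(a_N)$ w.p.1, the same argument applies with $a_N$ in place of $n^{-1/2}$. □

**4.2.** *The criterion for arbitrary $F$.* The next lemma passes from one radius to all larger radii. The point is that a large radius at sample size $n$ is the critical radius for a smaller sample.

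LEMMA 4.3. *Let $\{b_n\}$ be either $\{n^{-1/2}\}$ or $\{a_n\}$, and suppose that $d_n(b_n)=o(b_n)$. Then:*

(i) *$d_n(y)=o(y)$ as $y\to0$, uniformly in those $n$ for which $b_n\le y$;*

(ii) *for each $\varepsilon>0$ and all sufficiently small $\delta$, the nonnegative variable*
$$Y_n=\max_{|t|\le\delta}\,[-r_n(t)-\varepsilon|t|]\tag{4.4}$$
*satisfies $EY_n=o(b_n)$.*

PROOF. (i) For small $y$, let $m$ be the largest integer with $b_m\ge y$. Then $m\le n$ and $b_m\le2y$, and $m\to\infty$ as $y\to0$. By Lemma 2.1, $d_n(y)\le d_m(b_m)=o(y)$.

(ii) By (i), for small $\delta$ we have $d_n(y)\le\varepsilon y/4$ whenever $b_n\le y\le2\delta$. Put $y_i=2^ib_n$, with $i$ running from 0 to the first index for which $y_i\ge\delta$. Put $W_i=\max_{|t|\le y_i}[-r_n(t)]$. Using $(z-c)^+\le z^2/(4c)$, we obtain
$$Y_n\le W_0+\sum_{i\ge1}(W_i-\tfrac12\varepsilon y_i)^+\le W_0+\sum_{i\ge1}\frac{(W_i-EW_i)^2}{\varepsilon y_i}.$$
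Hence, by Lemma 2.1,
$$EY_n\le d_n(b_n)+\frac{2}{\varepsilon nb_n}\sum_{i\ge1}2^{-i}\rho^2(y_i).$$
The sum tends to 0 by dominated convergence, and $1/(nb_n)\le b_n$ for large $n$. □

THEOREM 4.1. *Under Condition R, the following are equivalent:*

(a) *$\sqrt n(T_n-\theta)\xrightarrow{d}N(0,\sigma^2)$;*

(b) *$\sqrt n\,d_n(n^{-1/2})\to0$;*

(c) *$T_n-\theta=L_n+o_p(n^{-1/2})$.*

*Each of them implies*

(d) *$d_n(a_n)=o(a_n)$.*

*In turn,* (d) *implies that $T_n-\theta=L_n+o(a_n)$ w.p.1, and hence that (1.2) holds.*

PROOF. Clearly (c) implies (a). Lemma 4.3(i), with $b_n=n^{-1/2}$ and $y=a_n$, shows that (b) implies (d).

Suppose (a). Fix $u<v$, and let $V_n$ be the maximum of $-\sqrt n\,r_n$ over $[u/\sqrt n,v/\sqrt n]$. By Lemma 2.1, $\operatorname{Var}V_n\to0$. If $\sqrt nT_n>v$ and (4.3) holds, then $\lambda_n$ is positive at the point where this maximum is attained. By (4.1), this gives
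$$\beta\sqrt nL_n>V_n+\beta u-o(1).$$
If $EV_n\to w\in[0,\infty]$ along a subsequence, it follows that
$$1-\Phi(v/\sigma)\le1-\Phi\big((w+\beta u)/\tau\big).$$
Therefore $\limsup EV_n\le\beta(v-u)$.

Now divide $[-1,1]$ into $m$ equal intervals, with corresponding variables $V_{n,1},\dots,V_{n,m}$. Then
$$\sqrt n\,d_n(n^{-1/2})=E\max_iV_{n,i}\le\max_iEV_{n,i}+\sum_i(\operatorname{Var}V_{n,i})^{1/2}\le\frac{2\beta}m+o(1).$$
As $m$ is arbitrary, (b) holds.

Suppose next that (b) or (d) holds. Fix $\varepsilon\le\beta/4$, and take $\delta$ so small that Lemma 4.3(ii) applies and $|\lambda(t)+\beta t|\le\varepsilon|t|$ for $|t|\le\delta$. From $\lambda_n(T_n)=0$, (4.1) and (4.4), we have eventually
$$\beta T_n+2\varepsilon|T_n|\ge\beta L_n-Y_n.$$
Treating the two signs of $T_n$ separately, we obtain
$$T_n\ge L_n-Y_n/\beta-4\varepsilon\beta^{-2}(\beta|L_n|+Y_n).\tag{4.5}$$

Under (b), $Y_n=o_p(n^{-1/2})$. Since $\varepsilon$ is arbitrary, (4.5) and Lemma 4.2 give (c).

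Under (d), Lemma 2.2 with $N=2^k$ gives $\limsup Y_n/a_n\le5\sqrt2\,\rho(\delta)$ w.p.1. Let $\delta\to0$ and then $\varepsilon\to0$ in (4.5), and use Lemma 4.2. This gives the almost sure approximation, and (1.2) follows from the LIL for $L_n$. □

Replacing $X_i$ by $-X_i$ and $\psi(x)$ by $-\psi(-x)$ exchanges the extreme zeros in Lemma 4.1. The theorem therefore holds for $T_n^+$, with $d_n$ replaced by
$$d_n^+(\delta)=E\max_{|t-\theta|\le\delta}[\lambda_n(t)-\lambda(t)].$$
Any consistent sequence of roots lies between $T_n$ and $T_n^+$ with probability tending to 1. A strongly consistent one does so eventually, w.p.1. We thus have

COROLLARY. *Under Condition R, all consistent sequences of roots satisfy (1.1) if and only if*
$$\sqrt n\,[d_n(n^{-1/2})+d_n^+(n^{-1/2})]\to0.\tag{4.6}$$
*In that case all strongly consistent sequences of roots satisfy (1.2).*

**4.3.** *The case of finite Fisher information.* Suppose in this subsection that $F$ has an absolutely continuous density $f$ with $\int(f')^2/f<\infty$. For each real $h$, the law of $(X_i-h/\sqrt n)_{i\le n}$ is then contiguous to that of $(X_i)_{i\le n}$; see Hájek and Šidák (1967), Chapter VI. That is, a statistic which tends to 0 in probability still does so when computed from the shifted sample.

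Fix $\delta\in(0,\delta_0]$ in (4.3), and let $\nu_n(s)$ be the smallest median of $M_n(s)$. It is nonincreasing in $s$.

LEMMA 4.4. *For each sequence $s_n\to0$ and each real $h$,*
$$M_n(s_n+h/\sqrt n)=\nu_n(s_n)+\beta(L_n-h/\sqrt n)+o_p(n^{-1/2}).\tag{4.7}$$

PROOF. Choose $\delta_n\to0$ so slowly that $|s_n|+n^{-1/2}=o(\delta_n)$ and $\max_I|\lambda_n-\lambda|=o_p(\delta_n)$. On $[-2\delta_0,-\delta_n]$ we have $\lambda\ge\beta\delta_n/2$, whereas $\lambda_n(s_n+h/\sqrt n)=o_p(\delta_n)$. Hence, with probability tending to 1, the minimum defining $M_n(s_n+h/\sqrt n)$ is unchanged when its left endpoint is moved anywhere in $[-2\delta_0,-\delta_n]$.

In particular, with probability tending to 1,
$$M_n(s_n)-\beta L_n=\min_{-\delta_n\le t\le s_n}[\lambda(t)+r_n(t)].$$
By Lemma 2.1, the right side differs from its mean by $o_p(n^{-1/2})$. Since $\sqrt nL_n$ has a centered normal limit, that mean is $\nu_n(s_n)+o(n^{-1/2})$. This proves (4.7) for $h=0$.

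By contiguity, the relation just proved holds also for the shifted sample. The shift changes $\lambda_n(t)$ into $\lambda_n(t+h/\sqrt n)$. It thus changes $\beta L_n$ into $\lambda_n(h/\sqrt n)$. By the first paragraph, it changes $M_n(s_n)$ into $M_n(s_n+h/\sqrt n)$ with probability tending to 1. Now use (4.2). □

Let $\mu_n$ be a median of $T_n-\theta$. Lemmas 4.1 and 4.2 give $\mu_n\to0$ and $\limsup\sqrt n\mu_n\le0$. Define
$$\Sigma(u)=\sum_{n\ge3}\frac1n(\log n)^{-[(u+\mu_n/a_n)^+]^2/\sigma^2},\qquad u^*=\inf\{u:\Sigma(u)<\infty\}.$$
The series is nonincreasing in $u$ and diverges for $u<\sigma$. Hence $\sigma\le u^*\le\infty$.

THEOREM 4.2. *Suppose that Condition R holds and that $F$ has finite Fisher information. Then:*

(i) *$T_n-\theta-\mu_n=L_n+o_p(n^{-1/2})$. Thus (1.5) holds, and (1.1) holds if and only if $\sqrt n\mu_n\to0$.*

(ii) *$\liminf(T_n-\theta)/a_n=-u^*$ w.p.1.*

(iii) *The LIL (1.2) holds if and only if $\Sigma(u)<\infty$ for every $u>\sigma$.*

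PROOF. (i) By translation equivariance, $T_n-X_1$ is a function of the differences $X_i-X_1$. Given these differences, $X_1$ has a density. So $T_n$ has no atoms, and $P\{T_n\le\mu_n\}=\frac12$.

By (4.3) and (4.7) with $h=0$, this forces $\sqrt n\,\nu_n(\mu_n)\to0$. The same two relations then show, for each $h$, that the symmetric difference of the events $\{\sqrt n(T_n-\mu_n)\le h\}$ and $\{\sqrt nL_n\le h\}$ has probability tending to 0. Letting $h$ range over a long, fine, finite grid gives (i).

(ii) Take medians in (4.7) with $h=1$. This gives
$$\nu_n(s+n^{-1/2})-\nu_n(s)=-(\beta+o(1))n^{-1/2}.$$
The relation is uniform in $|s-\mu_n|\le Ca_n$, because the sequence $s_n$ in Lemma 4.4 is arbitrary. Add such increments, using monotonicity for the last fractional step. For each fixed $v$ we get
$$\nu_n(\mu_n+va_n)=-\beta va_n+o(a_n).$$
Since $\operatorname{Var}M_n(s)=O(1/n)$ uniformly in $s$, the same formula holds for $EM_n(\mu_n+va_n)$.

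Let $\{N_k\}$ be any $q$-sequence, and apply Lemma 2.2 to
$$Y_{n,k}=\beta L_n-M_n(\mu_N+va_N)=\max_{-\delta\le t\le\mu_N+va_N}\{(P-P_n)g_t-\lambda(t)\}.$$
W.p.1, for each rational $v$ and all large $k$,
$$M_n(\mu_N+va_N)\ge\beta(L_n-va_N)-6\rho(\delta)a_N,\qquad N\le n\le q^2N,$$
$$M_N(\mu_N+va_N)\le\beta(L_N-va_N)+6\rho(\delta)a_N .$$
As $L_n=O(a_N)$, we may use (4.3) with $v$ in a finite grid. The mesh of the grid and $\delta$ are arbitrarily small. Hence, w.p.1,
$$T_n\ge\mu_N+L_n-o(a_N)\quad(N\le n\le q^2N),\qquad T_N=\mu_N+L_N+o(a_N).\tag{4.8}$$

Fix $u$. Put $y(n)=u+\mu_n/a_n$, which is bounded above, and $e(n)=(\log n)^{-(y(n)^+)^2/\sigma^2}$. The sum of $1/n$ over $[q^k,q^{k+1})$ tends to $\log q$.

If $\Sigma(u)<\infty$, let $N_k$ minimize $e(n)$ on this block, so that $\sum e(N_k)<\infty$. By Lemma 3.1(i) and (4.8), $T_n\ge-(u+o(1))a_{N_k}$ for $N_k\le n\le N_{k+1}$. Hence $\liminf T_n/a_n\ge-qu$, for every $q>1$.

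If $\Sigma(u)=\infty$, let $N_k$ maximize $e(n)$ on the block, so that $\sum e(N_k)=\infty$. By Lemma 3.1(ii) and (4.8), $\liminf T_n/a_n\le-u$. This proves (ii).

(iii) Lemma 4.2 gives $\limsup T_n/a_n\le\sigma$. In view of (ii), it remains to prove the reverse inequality when $u^*=\sigma$.

Take $0<\varepsilon<\sigma$, $u=\sigma+\varepsilon$, and a $q$-sequence with $\sum e(N_k)<\infty$. Put $e_k'=(\log N_k)^{-(\sigma-\varepsilon)^2/\sigma^2}$, so that $\sum e_k'=\infty$. Whenever $\mu_N<-2\varepsilon a_N$, we have $e_k'\le e(N_k)$. Hence $\sum e_k'$ diverges over the set $K$ of indices with $\mu_N\ge-2\varepsilon a_N$.

Lemma 3.1(ii), applied to $-L_n$, gives $\limsup_{k\in K}L_N/a_N\ge\sigma-\varepsilon$. By (4.8), $\limsup T_n/a_n\ge\sigma-3\varepsilon$. □

COROLLARY. *If, in addition, $\psi$ is odd and $F$ is symmetric about $\theta$, then $\frac12(T_n+T_n^+)$ satisfies (1.1).*

PROOF. Apply (i) to the reflected sample and use Lemma 4.1. This gives $T_n^+-\theta=-\mu_n+L_n+o_p(n^{-1/2})$, so the two biases cancel. □

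**4.4.** *A family of rough scores.* Let $F=\Phi$ and $p_1<\frac12<p_2$, and let $\psi_0(x)=\max(-1,\min(1,x))$ be Huber's score. For $\psi_0$ the derivative $\lambda'$ is continuous and negative everywhere. Adding a bounded function $\psi_1$ changes $\lambda$ and $\lambda'$ by at most $\|\psi_1\|_\infty$.

Thus Condition R holds for $\psi_0+\psi_1$, with $\lambda'(\theta)<0$ and $\tau\le2$, whenever $\psi_1$ is continuous and $\|\psi_1\|_\infty$ is small enough. If $\psi_1$ is odd, then $\theta=0$.

For $k=2^j+l$ with $0\le l<2^j$, let $\Lambda_k$ be the tent function of height 1 on $[l2^{-j},(l+1)2^{-j}]$, extended to an odd function. We call $j=j(k)$ the level of $k$. Put
$$\varphi_j(x)=\sum_{2^j\le k<2^{j+1}}\Lambda_k(x)\cos(4^kx).$$
Tents of the same level do not overlap, and each has Lipschitz constant $2^{j+1}$. Hence $\varphi_j$ is odd and
$$|\varphi_j|\le1,\qquad|\varphi_j(x)-\varphi_j(y)|\le2e^{3\cdot2^j}|x-y|.\tag{4.9}$$
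For a summable sequence $\alpha_j\ge0$, define
$$\psi=\psi_0+\sum_{j\ge0}\alpha_j\varphi_j,\qquad B(n)=\sum_{j:\ 2\log n\le2^j\le n}2^{j/2}\alpha_j .\tag{4.10}$$

The next proof aligns phases by the nested interval argument familiar from lacunary series (see Zygmund (1959)).

LEMMA 4.5. *There is an absolute constant $c_0>0$ such that, for the score (4.10) and uniformly in $|s|\le1$,*
$$\sqrt n\,E\max_{|t-s|\le n^{-2}}[\lambda(t)-\lambda_n(t)]\ge c_0B(n)-o(1).$$

PROOF. Let $k_0\le k<k_1$ be the indices whose levels occur in $B(n)$. Then $k_0\ge2\log n$ and $k_1>n$. Put
$$Z_k=(P-P_n)\big[\Lambda_k(\cdot-s)e^{i4^k(\cdot-s)}\big].$$
For every $k$, we have $EZ_k=0$ and $E|Z_k|\le n^{-1/2}$.

Let $k_0\le k<k_1$, with $n$ large. The normal density is bounded above and below on $[-2,2]$. So the function in brackets has second absolute moment of order $2^{-j}$ and mean $O(2^{-j})$. Its variance $v$ is therefore at least $c2^{-j}$, and $nv\ge c$. Also,
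$$E|nZ_k|^2=nv,\qquad E|nZ_k|^4\le4nv+3(nv)^2\le C(nv)^2.$$
Hölder's inequality now gives
$$E|Z_k|\ge c\,2^{-j/2}n^{-1/2},\qquad k_0\le k<k_1.\tag{4.11}$$

The inequality
$$\operatorname{Re}(Z_ke^{-i4^ky})\ge\tfrac12|Z_k|\tag{4.12}$$
holds on intervals of length $\frac{2\pi}34^{-k}$, repeated with period $2\pi4^{-k}$. Every closed interval of length $\frac{8\pi}34^{-k}$ contains one of them. Starting from $[0,\frac{8\pi}34^{-k_0}]$, we can thus choose nested intervals for $k=k_0,\dots,k_1-1$.

The last of these contains an interval $U$ of length $2\pi4^{-k_1}$. On $U$, (4.12) holds for all $k_0\le k<k_1$, and $0\le y\le9\cdot4^{-k_0}\le n^{-2}$.

We bound the maximum from below by the average of $(P-P_n)\psi(\cdot-s-y)$ over $y\in U$. For $k<k_1$, replace $\Lambda_k(x-s-y)$ by $\Lambda_k(x-s)$. At most two tents of each level are involved at any $x$, so the total error is $O(1/n)$. There are four contributions.

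1. The function $\psi_0$ contributes $(P-P_n)\psi_0(\cdot-s)+O(n^{-2})$, which has mean $O(n^{-2})$.

2. The terms $k<k_0$ contribute at least $\sum\alpha_{j(k)}(\operatorname{Re}Z_k-9\cdot4^{k-k_0}|Z_k|)$. Since $\alpha_j\to0$, this has mean $o(n^{-1/2})$.

3. The terms $k_0\le k<k_1$ contribute at least $\frac12\sum\alpha_{j(k)}|Z_k|$. By (4.11), this has mean at least $c_0B(n)/\sqrt n$.

4. For $k\ge k_1$, the interval $U$ consists of whole periods of the cosine. On each period $\Lambda_k$ varies by at most $4\pi k4^{-k}$. These terms therefore contribute $O(n4^{-n})$ in all.

Adding the four estimates proves the lemma. □

LEMMA 4.6. *Let the score (4.10) have $\sum\alpha_j$ small enough for Condition R to hold as above. Suppose that, along a subsequence, $B(n)\to\infty$, $s_n\to0$ and $|s_n|\le c_0B(n)/(2\beta\sqrt n)$. Then $P\{T_n\le s_n+n^{-2}\}\to1$ along that subsequence.*

PROOF. By Lemmas 4.5 and 2.1,
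$$\min_{|t-s_n|\le n^{-2}}\lambda_n(t)\le(\beta+o(1))|s_n|-c_0B(n)/\sqrt n+O_p(n^{-1/2}).$$
The right side is negative with probability tending to 1. Apply (4.3). □

**4.5.** *Sharp conditions on the modulus of continuity.* Let $\omega$ be nondecreasing and subadditive on $[0,\infty)$, not identically zero, with $\omega(0)=\omega(0+)=0$. Let $\mathcal C_\omega$ be the class of problems $(\psi,F,p_1,p_2)$ which satisfy Condition R and, for some $C$,
$$|\psi(x)-\psi(y)|\le C\omega(|x-y|)\qquad\text{for all }x,y.$$

THEOREM 4.3. *Let $J$ be given by (1.6).*

(i) *(1.1) holds throughout $\mathcal C_\omega$ if and only if $J(x)\to0$ as $x\to\infty$.*

(ii) *(1.2) holds throughout $\mathcal C_\omega$ if and only if $J(x)=o(\sqrt{\log\log x})$.*

*When either condition on $J$ fails, there is a counterexample with $F=\Phi$ and with $\psi$ odd and uniformly as close to $\psi_0$ as desired.*

PROOF. Put $x_j=e^{-2^j}$ and $\omega_j=\omega(x_j)$.

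*Sufficiency.* Let $j_0$ be the largest integer with $2^{j_0}\le\frac14\log n$, and $j_1$ the largest with $2^{j_1}\le n$. For $|t|\le n^{-1/4}$, put $\pi_{j_0}t=0$. For $j>j_0$, let $\pi_jt$ be a multiple of $x_j$ nearest to $t$. Then $|t-\pi_jt|\le x_j$ for all $j\ge j_0$.

As $t$ varies, there are at most $9e^{3\cdot2^j}$ functions $g_{\pi_{j+1}t}-g_{\pi_jt}$, each bounded by $C\omega_j$. By Hoeffding's inequality,
$$E\max_t|r_n(\pi_{j+1}t)-r_n(\pi_jt)|\le C2^{j/2}\omega_j/\sqrt n .$$
Also, $|r_n(t)-r_n(\pi_{j_1}t)|\le C\omega_{j_1}\le C2^{j_1/2}\omega_{j_1}/\sqrt n$. Since $2^{j/2}\omega_j\le2\int_{2^{j-1}}^{2^j}\omega(e^{-u})u^{-1/2}du$, summation gives, for large $n$,
$$\sqrt n\,E\max_{|t|\le n^{-1/4}}|r_n(t)|\le C\int_{(\log n)/16}^n\omega(e^{-u})\frac{du}{\sqrt u}\le C[J(n)+J(\log n)].$$
The two conditions on $J$ thus yield (b) and (d) of Theorem 4.1, respectively.

*Necessity.* In (4.10) take $\alpha_j=A(\omega_{j+2}-\omega_{j+3})$ for $j\ge j_*$, and $\alpha_j=0$ otherwise. Whatever the constant $A>0$, the sum $\sum\alpha_j=A\omega_{j_*+2}$ is as small as we please when $j_*$ is large.

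We first check the modulus. Let $|x-y|=h>0$. The levels with $x_{j+2}\le h$ contribute at most $2A\omega(h)$ to $|\psi(x)-\psi(y)|$, by telescoping. For any other level, subadditivity gives $\omega_{j+2}\le2x_{j+2}\omega(h)/h$, so by (4.9) it contributes at most $4Ae^{-2^j}\omega(h)$. Finally, $\psi_0$ contributes at most $\min(h,2)\le C\omega(h)$. The problem therefore belongs to $\mathcal C_\omega$.

For large $n$ we have $B(n)=AB_0(n)$, where $B_0$ corresponds to $A=1$ and $j_*=0$. Let $v(x)$ be either 1 or $\sqrt{\log\log x}$. We claim that
$$B_0(n)=o(v(n))\quad\text{implies}\quad J(x)=o(v(x)).\tag{4.13}$$
Write $\omega_{j+2}=\sum_{m\ge0}(\omega_{j+m+2}-\omega_{j+m+3})$. Since $2^m\log n\ge\log(2^mn)$,
$$S(n)=\sum_{2\log n\le2^j\le n}2^{j/2}\omega_{j+2}\le\sum_{m\ge0}2^{-m/2}B_0(2^mn)=o(v(n)).$$
By monotonicity of $\omega$,
$$\int_{16\log n}^{4n}\omega(e^{-u})u^{-1/2}du\le2S(n).$$
For large $x$, the two ranges of integration belonging to $n=\lceil x\rceil$ and to $\lceil4\log n\rceil$ together cover $[\log x,x]$. This proves (4.13).

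If $J(x)\not\to0$, then $\limsup B(n)>0$ by (4.13). Lemma 4.5 with $s=0$ shows that (1.4) fails. By Theorem 4.1, so does (1.1).

If $J(x)$ is not $o(\sqrt{\log\log x})$, then by (4.13) we can choose $A$ so that $c_0AB_0(n)\ge12\sqrt{\log\log n}$ along a subsequence. Having fixed $A$, choose $j_*$ large. Since $\beta\sigma=\tau\le2$, Lemma 4.6 applies with $s_n=-2\sigma a_n$. Hence $\liminf T_n/a_n\le-2\sigma$ w.p.1, and (1.2) fails. □

**4.6.** *Examples.*

(i) *The two thresholds.* Write $\ell_1=\log(1/h)$, $\ell_2=\log\ell_1$ and $\ell_3=\log\ell_2$. Take a concave modulus with
$$\omega(h)=\ell_1^{-1/2}\ell_2^{-1}\ell_3^{-\gamma}\qquad\text{for small }h.$$
Then (1.1) holds throughout $\mathcal C_\omega$ exactly when $\gamma>1$, and (1.2) exactly when $\gamma>\frac12$. In particular, (1.2) does not imply (1.1).

(ii) *Beyond the entropy integral.* The condition $J\to0$ is strictly weaker than convergence of the Dudley (1967) integral $\int_1^\infty\omega(e^{-u})u^{-1/2}du$. Let $v_1=1$ and $v_{i+1}=e^{v_i}$, and take the concave modulus
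$$\omega(h)=\sum_ii^{-1}v_i^{-1/2}\min(1,he^{v_i}).$$
The $i$th term contributes $(2+o(1))/i$ to Dudley's integral, which therefore diverges.

Its contribution to $J(x)$ is at most $(v_ix)^{-1/2}$ if $v_i\le\frac12\log x$, and at most $3i^{-1}\min(1,\sqrt{x/v_i})$ otherwise. At most three of the $v_i$ lie in $(\frac12\log x,x]$. Hence $J(x)\to0$.

(iii) *A large bias.* In (4.10) take $\alpha_j=\varepsilon2^{-\gamma j}$, with $0<\gamma<\frac12$ and $\varepsilon$ small. Then $B(n)$ is of order $n^{1/2-\gamma}$, and Lemma 4.6 gives $\mu_n\le-cn^{-\gamma}$ for large $n$. This score is bounded and uniformly continuous. Both (1.1) and (1.2) fail, but (1.5) holds.

(iv) *The criterion is truly one-sided.* Let $F=\Phi$. For $m=2^j$, put $w=m^{-4}$, $Q=2m^4$, and
$$\chi_j(x)=(1-\operatorname{dist}(x,\mathbb Z)/w)^+,\qquad f_j(x)=\max_{1\le l\le m}\chi_j(Q^lx).$$
Then $0\le f_j\le1$, and $f_j$ has Lipschitz constant at most $\ell=Q^m/w$. Since $X_1$ modulo 1 has a bounded density, $Pf_j(\cdot-t)\le Cm^{-3}$ for all $t$. For large $j_*$, Condition R holds for
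$$\psi=\psi_0+\sum_{j\ge j_*}2^{-j/4}f_j .$$

Write $d_n[f]$ and $d_n^+[f]$ for $d_n(n^{-1/2})$ and $d_n^+(n^{-1/2})$ computed with $f$ in place of $\psi$, about the same $\theta$. These quantities are nonnegative and sublinear in $f$.

If $f$ has Lipschitz constant $\ell$, integration of $(P_n-P)f'(\cdot-t)$ over $t$ gives $d_n[f]\le2\ell/n$. Thus $\sqrt n\,d_n[f_j]\to0$ for fixed $j$, and $\sqrt n\,d_n[f_j]\le2$ when $n\ge\ell^2$.

For the remaining $n$, use a grid of at most $3\ell$ points, with mesh at most $1/(\ell\sqrt n)$. For $Y\ge0$ and $s\ge0$ we have $Ee^{s(EY-Y)}\le e^{s^2EY^2/2}$. The usual bound for a finite maximum then gives
$$\sqrt n\,d_n[f_j]\le2+C\,(m^{-3}\log3\ell)^{1/2}\le C.$$
By dominated convergence, $\sum_j2^{-j/4}\sqrt n\,d_n[f_j]\to0$. So $\psi$ satisfies (1.4), and $T_n$ obeys (1.1) and (1.2).

Now let $n=m=2^j$. Every closed interval of length $2Q^{-l}$ contains one of length $wQ^{-l}=2Q^{-l-1}$ on which $\chi_j(Q^l(X_l-t))\ge\frac12$. By nesting, there is $t\in[\theta,\theta+2/Q]$ with $f_j(X_l-t)\ge\frac12$ for every $l\le n$. Therefore
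$$d_n^+[\psi]\ge2^{-j/4}d_n^+[f_j]-d_n[\psi-2^{-j/4}f_j]\ge(\tfrac12-o(1))n^{-1/4}.$$
Hence the largest root $T_n^+$ does not satisfy (1.1).

**4.7.** *Relation to earlier results.*

The starting point of this paper is Theorem 4.5 of Boos and Serfling (1977); see also their paper of 1980. A continuous $\psi$ satisfying (1.3) is uniformly continuous, so their hypotheses imply Condition R. Their Lemma 3.1 gives $|r_n(t)|\le\|g_t\|_V\|F_n-F\|_\infty$. Since $E\|F_n-F\|_\infty=O(n^{-1/2})$, condition (4.6) follows. Their theorem is thus contained in our Theorem 4.1. Example (iii) shows that (1.3) cannot simply be deleted from it.

Huber (1967) and Pakes and Pollard (1989) derive asymptotic normality from a condition which here reads
$$\sup_{|t|\le\delta_n}\frac{\sqrt n\,|r_n(t)|}{1+\sqrt n|t|}\xrightarrow{p}0\qquad\text{whenever }\delta_n\to0.\tag{4.14}$$
Under Condition R it holds if the translates of $\psi$ near $\theta$ form a Donsker class. Van der Vaart and Wellner (1996, Theorem 3.3.1) impose the bound at the estimate itself, and verify it by a Donsker assumption.

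By Lemma 2.1, (4.14) implies (4.6). By Lemma 4.3(ii), applied to both signs, (4.6) implies (4.14). The corollary to Theorem 4.1 therefore shows that, under Condition R, the classical condition is *necessary* if all consistent roots are to satisfy (1.1). Example (iv) shows that it is not necessary for $T_n$, for which (1.4) is the exact replacement.

The choice of root matters in these results. For bounded continuous $\psi$, a consistent minimizer of the integrated criterion is asymptotically normal under the conditions of Theorem 5.23 of van der Vaart (1998), which involve no modulus of continuity. Our counterexamples concern the extreme roots.

Carroll (1978), Arcones (1994), He and Wang (1995) and He and Shao (1996) give sufficient conditions for almost sure expansions or the LIL. Between them they also treat vector parameters, discontinuous scores and second order rates, which are not considered here.

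For empirical processes themselves, the passage from the central limit theorem to the LIL is found in Kuelbs and Dudley (1980). Its reduction to convergence in probability is treated by Ledoux and Talagrand (1991) and Arcones (1997). The step from (d) to (1.2) in Theorem 4.1 is a one-sided argument of that kind. Our implication from (1.1) to (1.2) starts from the limit law of the estimate alone, and so depends on the necessity of (1.4).

Series of the form $\Sigma(u)$ determine LIL constants for sums in Banach spaces in Einmahl and Li (2008). The idea that a nonlinear remainder may concentrate about its mean, leaving only a bias, is used for spectral projectors by Koltchinskii and Lounici (2016). In Theorem 4.2 it is combined with translation equivariance and contiguity.

## REFERENCES

Arcones, M. A. (1994). Some strong limit theorems for M-estimators. *Stochastic Process. Appl.* 53 241–268.

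Arcones, M. A. (1997). The law of the iterated logarithm for a triangular array of empirical processes. *Electron. J. Probab.* 2, no. 5, 1–39.

Boos, D. D. and Serfling, R. J. (1977). On differentials, asymptotic normality and almost sure behavior of statistical functions, with application to M-statistics for location parameters. FSU Statistics Report M415, Florida State University.

Boos, D. D. and Serfling, R. J. (1980). A note on differentials and the CLT and LIL for statistical functions, with application to M-estimates. *Ann. Statist.* 8 618–624.

Carroll, R. J. (1978). On almost sure expansions for M-estimates. *Ann. Statist.* 6 314–318.

de Acosta, A. (1983). A new proof of the Hartman–Wintner law of the iterated logarithm. *Ann. Probab.* 11 270–276.

Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Functional Analysis* 1 290–330.

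Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9 586–596.

Einmahl, U. and Li, D. (2008). Characterization of LIL behavior in Banach space. *Trans. Amer. Math. Soc.* 360 6677–6693.

Hájek, J. and Šidák, Z. (1967). *Theory of Rank Tests.* Academic Press, New York.

Hartman, P. and Wintner, A. (1941). On the law of the iterated logarithm. *Amer. J. Math.* 63 169–176.

He, X. and Shao, Q.-M. (1996). A general Bahadur representation of M-estimators and its application to linear regression with nonstochastic designs. *Ann. Statist.* 24 2608–2630.

He, X. and Wang, G. (1995). Law of the iterated logarithm and invariance principle for M-estimators. *Proc. Amer. Math. Soc.* 123 563–573.

Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* 1 221–233.

Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *Ann. Math. Statist.* 40 633–643.

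Koltchinskii, V. and Lounici, K. (2016). Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. *Ann. Inst. H. Poincaré Probab. Statist.* 52 1976–2013.

Kuelbs, J. and Dudley, R. M. (1980). Log log laws for empirical measures. *Ann. Probab.* 8 405–418.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica* 57 1027–1057.

Strassen, V. (1964). An invariance principle for the law of the iterated logarithm. *Z. Wahrsch. Verw. Gebiete* 3 211–226.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Yurinskii, V. V. (1974). Exponential bounds for large deviations. *Theor. Probability Appl.* 19 154–155.

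Zygmund, A. (1959). *Trigonometric Series.* Second Edition. Cambridge Univ. Press.
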